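# Steady convergence of a self-adaptive trust region method to spurious stationary points: quantized rates and a parity law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region method of Yu and Li for the extended linear complementarity problem tries the radii $c^p\|H^{-1}\|\|\Phi\|$, $p=0,1,\dots$, until the reduction ratio reaches $\eta$. The factor $\|H^{-1}\|$ blows up at a stationary point which is not a solution. We ask which linear rates are possible at such a point, assumed nondegenerate. We consider steady runs, whose errors have a limiting signed ratio $\rho$, $0<|\rho|<1$, and a limiting direction transversal to the set where $H$ is singular. Among runs that stay near the point, a Morse index $\iota$ and a ratio $\rho$ can occur for a non-null set of starting points if and only if $\iota$ is odd, $\rho^2$ is a positive integer power of $c$, and $\rho>\eta-1$. In particular, local minimizers are excluded. Every admissible pair is realized by a solvable extended linear complementarity problem, and the ratio does not change when its data are slightly perturbed.

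*Keywords:* extended linear complementarity, self-adaptive trust region method, linear convergence rate, Morse index

*MSC 2020:* 65K05, 90C33, 65H10

## 1. Introduction

Given $M,N,A\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, the extended linear complementarity problem (XLCP) of Mangasarian and Pang [3] asks for $x,y\in\mathbb R^n$ with

$$A(Mx-Ny)\ge h,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0.\tag{1}$$

With Fischer's function $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$ [1] and a slack vector $z$, it becomes the square system

$$\Phi(w)=\begin{pmatrix}(\varphi(x_i,y_i))_{i=1}^n\\ AMx-ANy-h-z\\ \max(-z,0)\end{pmatrix}=0,\qquad w=(x,y,z).\tag{2}$$

Yu and Li [12] minimize $\Psi=\frac12\|\Phi\|^2$ by a Gauss–Newton trust region method. Adapting an idea from [14], they restart the radius at every iterate and try the values

$$c^p\|H^{-1}\|\,\|\Phi(w)\|,\qquad p=0,1,2,\dots,\tag{3}$$

where $H$ is a generalized Jacobian and $0<c<1$. The first step whose reduction ratio is at least $\eta$ is accepted.

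Their global theorem says that accumulation points are stationary for $\Psi$. For feasible problems, a copositivity condition makes stationary points solutions [9], [12]. That condition is not assumed in the global theorem, and it fails for test problem 3 of [12]. At a stationary point with $\Phi\ne0$ the matrix $H$ is singular, because $H^T\Phi=0$. So rule (3) degenerates precisely where the method stalls, and its rate of convergence there does not seem to have been studied.

For an iteration with a fixed stepsize, the usual picture is different from the one we shall find. The errors typically line up with a dominant eigenvector, the rate varies continuously with the data, minimizers attract, and saddle points are almost always avoided [2]. Muşat and Boumal extended avoidance to a line search whose stepsize eventually stabilizes [4] and to certain prescribed stepsize sequences [5]. Schaeffer and McCalla [8] showed that an exceptional stepsize can send a set of positive measure to a saddle. Rieussec and Bastin [7] study the asymptotics of trust region radii and point out that an inexact model may lead to a saddle. These works do not address which rates and Morse indices a rule such as (3) permits.

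The scalar equation $1+w^2=0$ indicates what changes. Its trial points are $w-c^p(1+w^2)/(2w)$, and each of these maps has derivative greater than one for $0<|w|<1$. Every branch of the iteration is therefore expanding near the minimizer of $\Psi$.

We give a complete classification for nondegenerate points and steady runs, as defined in Sections 3 and 4.

* The signed ratio of a steady run must be $\pm c^{j/2}$ for an integer $j\ge1$, whatever the data, and it must exceed $\eta-1$.
* At a point of even Morse index, in particular at a local minimizer, the starting points of steady runs that stay near the point form a null set.
* Every odd index and every ratio allowed above occur on an open set of starting points, for an open set of XLCP data.

We also replace $\|H^{-1}\|$ by $\|H^{-1}\|^\nu$. The same classification holds for $0<\nu\le1$, with ratios $\pm c^{j/(1+\nu)}$. For $\nu=0$, which is a radius of the type used in [13], the null set conclusion holds at every index.

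Three ideas are borrowed. Rescaling a convergent algorithm to obtain a dynamical system is the theme of [6]. The determinant argument is that of the odd number limitation in delayed feedback control [10], although here it excludes the even numbers. The examples use single-input pole assignment, see [11].

Section 2 treats a homogeneous model, and Section 3 shows that it is the scaling limit of the algorithm. Section 4 proves the restrictions, Section 5 constructs the examples, and Section 6 concludes.

## 2. Some preliminaries

Norms are Euclidean or spectral, and "null" refers to Lebesgue measure. We write $X[u]=u^TXu$. Throughout, $c,\eta\in(0,1)$ and $\nu\in[0,1]$ are fixed.

A *model* is a quadruple $(Q,G,S,v)$ of three symmetric matrices and a nonzero vector such that

$$Q\succeq0,\quad G\succeq0,\quad Q+G\succ0,\quad Gv=0,\quad \det S\ne0.$$

For $v^TSu\neq0$ and $\Delta>0$, consider the problem

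$$\min\ (Su)^Td+\tfrac12G[d]\quad\text{such that}\quad Q[d]\le\Delta^2.\tag{4}$$

**Lemma 2.1.** *Problem* (4) *has a unique solution $d=d(u,\Delta)$, characterized by*

$$(G+\lambda Q)d=-Su,\qquad Q[d]=\Delta^2,\qquad\lambda>0.\tag{5}$$

*Under small changes of the linear term, of $\Delta$, and of the positive semidefinite matrices $Q,G$, the solution remains unique and is given by an analytic function of these data.*

*Proof.* The objective is coercive on the feasible set because $Q+G\succ0$, and Slater's condition holds. The multiplier cannot vanish, since $v^TG=0$ and $v^TSu\ne0$. The Lagrangian is therefore strictly convex. The Jacobian of the two equations in (5) with respect to $(d,\lambda)$ is nonsingular, as $G+\lambda Q\succ0$ and $Qd\neq0$. The implicit function theorem gives the last assertion. □

For $\tau>0$ put

$$\Delta(u)=\tau|v^TSu|^{-\nu},\qquad T(u)=u+d,\qquad R(u)=\frac{S[u]-S[u+d]}{-2(Su)^Td-G[d]},$$

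where $d=d(u,\Delta(u))$. These are the radius, the iteration map and the reduction ratio of the model.

**Lemma 2.2.** *Let $B=G+\lambda Q$ and $b=B^{-1}Qd$. Then $T'(u)=I-ZS$, where*

$$Z=B^{-1}-\frac{b}{b^TQd}\Big(b+\frac{\nu\,Q[d]}{\lambda\,v^TQd}\,v\Big)^T,\qquad \det Z=-\frac{\nu\,Q[d]}{\lambda\,(b^TQd)\det B}\le0.\tag{6}$$

*If $T(u)=\rho u$ with $|\rho|<1$, then*

$$R(u)=\frac{(1+\rho)B[d]}{B[d]+\lambda Q[d]}<1+\rho.\tag{7}$$

*Proof.* Write $g=Su$, so that $v^Tg=-\lambda v^TQd$. Differentiating (5) gives

$$\dot d=-B^{-1}\dot g-\dot\lambda\, b,\qquad (Qd)^T\dot d=-\nu\,Q[d]\,\frac{v^T\dot g}{v^Tg}.$$

Eliminating $\dot\lambda$ yields $\dot d=-Z\dot g$. The determinant follows from the formula for a rank one update and $Bb=Qd$. Its sign follows from $b^TQd=B[b]>0$.

If $d=(\rho-1)u$, then $Su=(1-\rho)Bu$. Hence the numerator of $R(u)$ is $(1-\rho^2)S[u]=(1+\rho)B[d]$. The denominator is $2B[d]-G[d]=B[d]+\lambda Q[d]$. □

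The next lemma is the standard cone argument; compare [5].

**Lemma 2.3.** *Let $J\in\mathbb R^{m\times m}$ have an eigenvalue of modulus greater than one. There is $\varepsilon>0$ with the following property. If $D$ is a ball and $F_k\colon D\to\mathbb R^m$, $k\ge k_0$, are $C^1$ maps with $\|F_k'-J\|\le\varepsilon$, then the points $u_{k_0}$ whose orbit $u_{k+1}=F_k(u_k)$ stays in $D$ form a null set.*

*Proof.* Choose a $J$-invariant splitting $\mathbb R^m=X_1\oplus X_2$ with $X_1\neq0$, and norms such that $|Ju|\ge\beta|u|$ on $X_1$ and $|Ju|\le\alpha|u|$ on $X_2$, where $1<\alpha<\beta$. Let $(a_k,b_k)$ be the difference of two orbits in $D$. If $|a_k|\ge|b_k|$, then

$$|a_{k+1}|\ge(\beta-C\varepsilon)|a_k|,\qquad |b_{k+1}|\le(\alpha+C\varepsilon)|a_k|,$$

with $C$ depending only on the splitting and the norms. For small $\varepsilon$ the inequality $|a_k|\ge|b_k|$ propagates, and $|a_k|$ grows geometrically unless it is zero. Since $D$ is bounded, $|a_{k_0}|\le|b_{k_0}|$. Thus the set in question lies in a Lipschitz graph over $X_2$. □

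## 3. Algorithm model and its scaling limit

Let $\Phi\colon\mathbb R^m\to\mathbb R^m$ be globally Lipschitz, as the map (2) is, and let $\Psi=\frac12\|\Phi\|^2$.

**Algorithm 3.1.**

*Step 0.* Choose $w_0$ and set $k=0$.

*Step 1.* Choose a generalized Jacobian $H_k$ of $\Phi$ at $w_k$, and stop if $H_k^T\Phi(w_k)=0$. Put $M_k=\|H_k^{-1}\|$ if $H_k$ is nonsingular. Otherwise choose any $M_k>0$.

*Step 2.* For $p=0,1,\dots$ compute a solution $d$ of

$$\min\tfrac12\|\Phi(w_k)+H_kd\|^2\quad\text{such that}\quad\|d\|\le c^pM_k^\nu\|\Phi(w_k)\|,\tag{8}$$

until

$$\Psi(w_k)-\Psi(w_k+d)\ge\eta\big(\Psi(w_k)-\tfrac12\|\Phi(w_k)+H_kd\|^2\big).$$

*Step 3.* Set $p_k=p$ and $w_{k+1}=w_k+d$, increase $k$ by one, and go to Step 1.

For $\nu=1$ this is the method of [12], with only the successful steps numbered. We use the convention that $H_k=\Phi'(w_k)$ where $\Phi$ is smooth. The particular choice of $M_k$ made in [12] for singular $H_k$ plays no role below. A *run* is an infinite sequence generated by the algorithm.

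We call $w^\star$ a *nondegenerate spurious point* if $\Phi$ is real analytic near $w^\star$ and

$$\Phi^\star:=\Phi(w^\star)\ne0,\qquad\nabla\Psi(w^\star)=0,\qquad\operatorname{rank}\Phi'(w^\star)=m-1,\qquad\det\nabla^2\Psi(w^\star)\ne0.$$

The rank $m-1$ is the largest possible. The *model of $w^\star$* is $(I,G,S,v)$, where $G=\Phi'(w^\star)^T\Phi'(w^\star)$, $S=\nabla^2\Psi(w^\star)$, and $v$ is a unit vector in $\ker G$. The *index* of $w^\star$ is the number of negative eigenvalues of $S$. In Sections 3 and 4 we fix such a point and write $H=\Phi'(w)$.

**Lemma 3.1.** *There are an open neighbourhood $U_0$ of $w^\star$, on which $\|\Phi\|$ is bounded away from zero, and an analytic function $\sigma\colon U_0\to(-1,1)$ with the following properties.*

(i) *$|\sigma(w)|$ is the least singular value of $H$, and $\nabla\sigma(w^\star)=Sv/\|\Phi^\star\|$. The set $\Sigma=\{\sigma=0\}$ is a smooth hypersurface, and $U_0\setminus\Sigma$ has two components.*

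(ii) *On $U_0\setminus\Sigma$ we have $\|H^{-1}\Phi\|>c\|\Phi\|/|\sigma|$. For $p\ge1$, the trial point $W_p(w)=w+d$ given by* (8) *is analytic there.*

*Proof.* The least eigenvalues of $H^TH$ and $HH^T$ are simple near $w^\star$. They have analytic unit eigenvectors $v(w)$ and $\ell(w)$ with $v(w^\star)=v$ and $\ell(w^\star)=\Phi^\star/\|\Phi^\star\|$. Put $\sigma=\ell(w)^THv(w)$. Then $Hv(w)=\sigma\ell(w)$ and $H^T\ell(w)=\sigma v(w)$, so

$$v(w)^T\nabla\Psi(w)=\sigma(w)\,\ell(w)^T\Phi(w).$$

Differentiation at $w^\star$ gives $Sv=\|\Phi^\star\|\nabla\sigma(w^\star)$. This vector is nonzero, so $\sigma$ can be used as a coordinate. Take for $U_0$ a small coordinate box on which $\ell^T\Phi>c\|\Phi\|$.

Then $\|H^{-1}\Phi\|\ge|\ell^T\Phi|/|\sigma|>c\|\Phi\|/|\sigma|$. Consequently the multiplier in (8) is positive for $p\ge1$, and analyticity follows as in Lemma 2.1. □

**Lemma 3.2.** *Fix $\tau>0$. Let $p\to\infty$ and $\delta\to0$, with $\delta$ of either sign and $c^p\|\Phi^\star\|^{1+\nu}=\tau|\delta|^{1+\nu}$. On compact subsets of $\{u\colon v^TSu\ne0\}$,*

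$$\frac{W_p(w^\star+\delta u)-w^\star}{\delta}\to T(u)\quad\text{in }C^1,$$

*and the reduction ratio of this trial step tends uniformly to $R(u)$.*

*Proof.* The vector $d/\delta$ solves a problem of the form (4) with $Q=I$. Its linear term, matrix and radius are

$$\nabla\Psi/\delta,\qquad H^TH,\qquad c^p\|\Phi\|\,|\sigma|^{-\nu}/|\delta|,$$

evaluated at $w^\star+\delta u$. By Lemma 3.1 they converge in $C^1$ to $Su$, $G$ and $\Delta(u)$. Lemma 2.1 gives the first assertion. For the second, divide the actual and predicted reductions by $\delta^2$ and apply Taylor's formula. □

**Lemma 3.3.** *There is a neighbourhood $U$ of $w^\star$ such that, for every null set $\mathcal N$, the starting points of runs which stay in $U$ and meet $\mathcal N$ form a null set.*

*Proof.* Fix a point in each component of $U_0\setminus\Sigma$. Near these points $\nabla\Psi\neq0$. The step equals $-t(I+tH^TH)^{-1}\nabla\Psi$, where $t$ is determined by

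$$t\,\|(I+tH^TH)^{-1}\nabla\Psi\|=s\|\Phi\|\,|\sigma|^{-\nu},\qquad s=c^p.$$

By the implicit function theorem, $t$ is analytic in $(w,s)$ near $s=0$ and vanishes for $s=0$. Hence $W_p'\to I$ at the two chosen points as $p\to\infty$.

So there is $\bar p\ge1$ such that, for $p\ge\bar p$, the analytic function $\det W_p'$ vanishes only on a null set. Off this set $W_p$ is a local diffeomorphism. Therefore preimages of null sets under $W_p$ are null.

Let $U\subset U_0$ be a ball around $w^\star$ of diameter less than $c^{\bar p}\inf_{U_0}\|\Phi\|$. By Lemma 3.1, a step from $U\setminus\Sigma$ with $p<\bar p$ leaves $U$. Each starting point in question is thus mapped into the null set $\mathcal N\cup\Sigma$ by a finite, possibly empty, composition of maps $W_p$ with $p\ge\bar p$. There are countably many such compositions. □

## 4. Local convergence rate

Let $0<|\rho|<1$. A run converges *steadily with ratio $\rho$* to $w^\star$ if

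$$\frac{\|w_{k+1}-w^\star\|}{\|w_k-w^\star\|}\to|\rho|,\qquad(\operatorname{sgn}\rho)^k\frac{w_k-w^\star}{\|w_k-w^\star\|}\to\hat u,\qquad v^TS\hat u\ne0.$$

By Lemma 3.1, the last condition says that $\hat u$ is not tangent to $\Sigma$. A negative ratio means that the iterates alternate between two opposite directions.

**Theorem 4.1.** *Suppose that a run converges steadily with ratio $\rho$ to a nondegenerate spurious point. Then there is an integer $j\ge1$ such that*

$$|\rho|^{1+\nu}=c^j,\qquad p_{k+1}=p_k+j\quad\text{for all large }k.$$

*Moreover, $\rho>\eta-1$.*

*Proof.* Put $\delta_k=\|w_k-w^\star\|$. By steadiness and Lemma 3.1,

$$\|w_{k+1}-w_k\|\sim(1-\rho)\delta_k,\qquad|\sigma(w_k)|\sim\delta_k|v^TS\hat u|/\|\Phi^\star\|.$$

For large $k$ the matrix $H_k$ is nonsingular and the step is shorter than the Newton step. Its length is therefore $c^{p_k}\|\Phi(w_k)\|\,|\sigma(w_k)|^{-\nu}$. Hence $c^{p_k}/\delta_k^{1+\nu}$ has a finite positive limit, and

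$$c^{p_{k+1}-p_k}\to|\rho|^{1+\nu}\in(0,1).$$

The exponents are integers, so they are eventually equal to some $j\ge1$.

Write $p_k=jk+p'$ for large $k$. It follows that $u_k=(w_k-w^\star)/\rho^k$ converges to a positive multiple $\bar u$ of $\hat u$. We have $u_{k+1}=F_k(u_k)$, where

$$F_k(u)=\frac{W_{jk+p'}(w^\star+\rho^ku)-w^\star}{\rho^{k+1}}.\tag{9}$$

Lemma 3.2, with $\tau=c^{p'}\|\Phi^\star\|^{1+\nu}$, shows that $F_k\to T/\rho$ locally in $C^1$. It also gives $T(\bar u)=\rho\bar u$ and $R(\bar u)\ge\eta$. Now (7) yields $\rho>\eta-1$. □

The first $k$ iterations of a steady run thus require $\frac12jk^2+O(k)$ subproblems. Although the convergence is linear, the work needed to reach accuracy $\varepsilon$ is of order $\log^2(1/\varepsilon)$.

**Theorem 4.2.** *Let $w^\star$ be a nondegenerate spurious point. Assume that its index is even or that $\nu=0$. Then $w^\star$ has a neighbourhood $U$ such that the starting points of runs which stay in $U$ and converge steadily to $w^\star$ form a null set.*

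*Proof.* By Theorem 4.1 only countably many pairs $(\rho,p')$ can occur. Fix one of them, with the corresponding maps $T$ and $F_k$.

Let $T(\bar u)=\rho\bar u$. By (6) and the hypothesis,

$$\det(I-T'(\bar u))=\det Z\,\det S\le0.$$

The characteristic polynomial of $T'(\bar u)$ is positive for large arguments, so it has a real root which is at least one. Hence $T'(\bar u)/\rho$ has an eigenvalue of modulus greater than one.

Lemma 2.3 therefore applies to the maps $F_k$, $k$ large, on some open ball $D$ around $\bar u$. Countably many such balls cover all solutions of $T(u)=\rho u$. For a steady run with parameters $(\rho,p')$, the points $u_k$ stay in one of these balls from some index on.

Take the union, over all pairs, balls and initial indices $k$, of the null sets from Lemma 2.3, transported by $u\mapsto w^\star+\rho^ku$. This is a null set met by every steady run. Lemma 3.3 completes the proof. □

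## 5. Test problems with a prescribed rate

From now on $0<\nu\le1$. A model is called a *trap with ratio $\rho$* if there are $\tau>0$ and $\bar u$ with $v^TS\bar u\ne0$ such that

(a) $T(\bar u)=\rho\bar u$, and the spectral radius of $T'(\bar u)$ is less than $|\rho|$;

(b) $S$ is positive definite on $\ker G$;

(c) $R(\bar u)>\eta$, and $S[\bar u+d(\bar u,\Delta)]>S[\bar u]$ for all $\Delta\ge\Delta(\bar u)/c$.

Condition (c) says that the radius $\Delta(\bar u)$ is accepted and all earlier radii are rejected. Being a trap is invariant under linear changes of variables and positive rescalings of $Q$ or $v$. The pair $(\bar u,\tau)$ may be replaced by $(s\bar u,s^{1+\nu}\tau)$ for any $s>0$.

**Lemma 5.1.** *Given a trap, conditions* (b) *and* (c) *hold for all nearby models and all points $u$ near $\bar u$. Every nearby model is a trap with the same ratio.*

*Proof.* By (b), $S+\kappa G\succ0$ for some $\kappa>0$. This persists under perturbation and implies (b).

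The optimal value in (4) is nonpositive, so $G[d]\le2\|Su\|\|d\|$. Hence

$$S[u+d]-S[u]\ge\alpha\|d\|^2-C\|d\|,$$

with $\alpha>0$ and $C$ uniform near the given model and $\bar u$. Since $Q[d]=\Delta^2$, the second inequality in (c) holds for all $\Delta$ above a uniform bound. On the remaining compact range it persists by continuity, as does $R>\eta$.

Finally, $T'(\bar u)-\rho I$ is invertible. By the implicit function theorem, the solution of $T(u)=\rho u$ persists, and so does (a). □

**Lemma 5.2.** *Let the model of a nondegenerate spurious point $w^\star$ be a trap with ratio $\rho$, where $|\rho|^{1+\nu}=c^j$ for an integer $j\ge1$. Suppose that for some $\kappa>0$*

$$\Psi(w^\star+tv)\ge\Psi(w^\star)+\kappa t^2\quad\text{for all }t\in\mathbb R.\tag{10}$$

*Then, for every neighbourhood $U$ of $w^\star$, there is a nonempty open set of starting points whose runs stay in $U$ and converge steadily to $w^\star$ with ratio $\rho$.*

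*Proof.* Rescale so that $\tau=\|\Phi^\star\|^{1+\nu}$. In a suitable norm, choose a closed ball $D$ around $\bar u$ on which $T/\rho$ is a contraction and (c) holds. We claim that, for large $k$ and all $u\in D$, the algorithm selects $p=jk$ at the point $w=w^\star+\delta u$, where $\delta=\rho^k$.

By Lemma 3.2 the value $p=jk$ passes the test. Suppose that a smaller value passes it along a sequence $k\to\infty$, with $u\to u_\infty\in D$. The corresponding steps $d$ satisfy

$$\Psi(w+d)\le\Psi(w)=\Psi(w^\star)+O(\delta^2),\qquad\liminf\frac{\|d\|}{|\delta|}\ge\frac{\Delta(u_\infty)}c.\tag{11}$$

Passing to subsequences, we distinguish two cases.

Suppose first that $\|d\|/|\delta|\to\Delta<\infty$. Then $d/\delta\to d(u_\infty,\Delta)$ by Lemma 2.1. Taylor's formula and (11) give $S[u_\infty+d(u_\infty,\Delta)]\le S[u_\infty]$, contrary to (c).

Suppose next that $\|d\|/|\delta|\to\infty$. We have $(H^TH+\lambda I)d=-\nabla\Psi(w)=O(\delta)$ with $\lambda\ge0$, and $H^TH$ is uniformly positive definite on its invariant subspace $v(w)^\perp$. Thus $d=tv(w)+O(\delta)$ with $|t/\delta|\to\infty$, and

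$$w+d=w^\star+tv+O\big(|\delta|(1+|t|)\big).$$

If $t\to0$, Taylor's formula gives $\Psi(w+d)-\Psi(w^\star)=\frac12t^2(S[v]+o(1))$, where $S[v]>0$. If $|t|$ is bounded away from zero, then (10) and the Lipschitz continuity of $\Phi$ give $\Psi(w+d)-\Psi(w^\star)\ge(\kappa-o(1))t^2$. Both contradict (11), which proves the claim.

The rescaled iteration is therefore (9) with $p'=0$. Since $F_k\to T/\rho$ uniformly on $D$, the maps $F_k$ send $D$ into itself for $k\ge k_0$, and their orbits tend to $\bar u$. For $k_0$ large, the set $w^\star+\rho^{k_0}\operatorname{int}D$ has the required property. □

**Lemma 5.3.** *Let $\iota\ge1$ be odd, let $\eta-1<\rho<1$, $\rho\ne0$, and put $r=\iota+3$. There is a trap $(I,G,S,v)$ on $\mathbb R^r$ with ratio $\rho$ such that $\operatorname{rank}G=r-1$ and $S$ has $\iota$ negative eigenvalues.*

*Proof.* Put $s_1=1-\rho$. Choose $\omega\in(0,1)$ with $(1+\rho)/(1+\omega)>\eta$, and set

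$$\theta=\frac{\rho^r}{(1+\nu)\,\omega\, s_1^{\iota+1}}.$$

This number is positive because $r$ is even. For large $K$ let $S=\operatorname{diag}(s_1,\dots,s_r)$ with

$$s_2=K,\qquad s_3=s_1+\theta/K,\qquad s_{3+i}=-i\kappa\quad(1\le i\le\iota).$$

Here $\kappa>0$ is determined by $\det S=-1/\nu$, which is possible because $\iota$ is odd. The $s_i$ are distinct, and $\kappa\to0$ as $K\to\infty$. Partial fractions give

$$\zeta^r=\prod_i(\zeta-1+s_i)\Big(1-\sum_i\frac{\gamma_is_i}{\zeta-1+s_i}\Big),\qquad\gamma_i=-\frac{(1-s_i)^r}{s_i\prod_{l\ne i}(s_l-s_i)}.\tag{12}$$

Setting $\zeta=1$ shows that $\sum_i\gamma_i=1+\nu$. Moreover $\gamma_1\to(1+\nu)\omega$ as $K\to\infty$, and $\gamma_3\ne0$ for large $K$.

For small $\varepsilon>0$ define a unit vector $a$ with positive entries by

$$a_1^2=\gamma_1/(1+\nu),\qquad a_3=\varepsilon^2,\qquad a_4=\dots=a_r=\varepsilon,$$

the entry $a_2$ being fixed by normalization. Put $f_i=\gamma_i/a_i$ and $v=(f-a)/\nu$. Then $v^Ta=1$ and $v_1=a_1$, so $v-a$ is orthogonal to $a$ and to the coordinate vector $e_1$. As $\varepsilon\to0$, the direction of $v-a$ tends to $\pm e_3$.

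Let $Q$ be the orthogonal projector onto $\operatorname{span}(a,v)$, and let $G=I-Q$. Note that $Qe_1=a_1a$. Take $\bar u=e_1$, for which $v^TS\bar u=s_1a_1\neq0$, and choose $\tau$ so that $\Delta(\bar u)=s_1a_1$. Then (5) holds with $\lambda=1$ and $d=-s_1e_1$, so $T(\bar u)=\rho\bar u$. Formula (6) gives $Z=I-af^T$, that is,

$$T'(\bar u)=I-S+af^TS.$$

The characteristic polynomial of this matrix is the right-hand side of the first identity in (12). Thus $T'(\bar u)$ is nilpotent, and (a) holds.

By (7), $R(\bar u)=(1+\rho)/(1+a_1^2)$, which exceeds $\eta$ for large $K$. For $\Delta\ge\Delta(\bar u)/c$, equation (5) gives

$$\bar u+d(\bar u,\Delta)=\rho e_1-ta,\qquad t=\Delta-s_1a_1\ge(c^{-1}-1)s_1a_1.$$

The value of the form $S$ at this point is $\rho^2s_1-2\rho s_1a_1t+S[a]t^2$. As $\varepsilon\to0$, $S[a]$ tends to $s_1a_1^2+K(1-a_1^2)$. Fix $K$ large and then $\varepsilon$ small. The value then exceeds $S[\bar u]=s_1$ for all these $t$, which proves (c). Condition (b) holds for small $\varepsilon$ because $\ker G$ tends to a plane in $\operatorname{span}(e_1,e_2,e_3)$.

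Finally, add a small positive multiple of $I$ to $Q$. Add to $G$ a small positive multiple of $\tilde v\tilde v^T$, where $0\ne\tilde v\in\ker G$ is orthogonal to $v$. By Lemma 5.1 we still have a trap, now with $Q\succ0$ and $\operatorname{rank}G=r-1$. A change of variables makes $Q=I$. □

We now realize this trap by system (2).

**Theorem 5.1.** *Let $0<\nu\le1$, let $\iota\ge1$ be odd, and let $\rho>\eta-1$ satisfy $|\rho|^{1+\nu}=c^j$ for an integer $j\ge1$. There is an XLCP with $n=2\iota+6$ and $A=I$ having the following properties.*

(i) *It has a nondegenerate spurious point $w^\star$ of index $\iota$. For every neighbourhood $U$ of $w^\star$, a nonempty open set of starting points generates runs which stay in $U$ and converge steadily to $w^\star$ with ratio $\rho$.*

(ii) *Property* (i) *holds, with the same $\iota$ and $\rho$, for all sufficiently close data $(M,N,A,h)$.*

(iii) *The unperturbed problem is solvable, and every local minimizer of its merit function $\Psi$ is a solution.*

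*Proof.* Let $(I,G_0,S_0,v_0)$ be the trap of Lemma 5.3, so that $n=2r$. Write $G_0=E^TE$ with $E\in\mathbb R^{(r-1)\times r}$. Since $1-\sqrt2<0<1+\sqrt2$, diagonalization gives a matrix $C\in\mathbb R^{r\times r}$ and signs $\varsigma_i=\pm1$ with

$$(S_0-G_0)[u]=\sum_{i=1}^r(1-\sqrt2\varsigma_i)(Cu)_i^2.\tag{13}$$

At least one $\varsigma_i$ equals $1$, because $S_0$ has a negative eigenvalue. Put $\alpha_i^\star=\varsigma_i|(Cv_0)_i|$ if $(Cv_0)_i\neq0$, and $\alpha_i^\star=\varsigma_i$ otherwise. Let $\beta_i=(\sqrt2-\varsigma_i)^2\alpha_i^\star$.

For parameters $\varepsilon\in(0,1]$ and $\Lambda\ge1$, and for $1\le i\le r$, set

$$u_i=\varepsilon(x_i-y_i)-1,\qquad\alpha_i=\frac{x_{r+i}+y_{r+i}}{\sqrt2},\qquad t_i=\frac{x_{r+i}-y_{r+i}}{\sqrt2},$$

$$L_0=\Lambda\beta^T(\alpha-\alpha^\star)-\Lambda^{-1},\qquad L=\big(Eu,\ (t-Cu)/\varepsilon\big)\in\mathbb R^{n-1}.$$

Let $\Omega$ be an orthogonal matrix with first column $(1,\dots,1)^T/\sqrt n$. Define $M,N,h$ by the identity of affine functions

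$$Mx-Ny-h=b:=\sqrt2\,\Omega\binom{L_0}{L}.$$

Let $w^\star$ be the point with $u=0$, $y_1=\dots=y_r=0$, $\alpha=\alpha^\star$, $t=0$ and $z=b/2$. There $z<0$ and no pair $(x_i,y_i)$ vanishes. Hence $\Phi^\star\ne0$ and $\Phi$ is analytic near $w^\star$.

(i) In the coordinates $(\alpha_i,t_i)$ we have $\varphi=\sqrt2\alpha_i-\sqrt{\alpha_i^2+t_i^2}$. Put $\psi=\frac12\varphi^2$. At $(\alpha_i^\star,0)$,

$$\nabla\varphi=(\sqrt2-\varsigma_i,0),\qquad\nabla\psi=(\beta_i,0),\qquad\varphi\nabla^2\varphi=\operatorname{diag}(0,1-\sqrt2\varsigma_i).\tag{14}$$

The linear rows of $\Phi$ contribute $L_0\Lambda\beta_i=-\beta_i$ to $\partial\Psi/\partial\alpha_i$ and nothing to the other partial derivatives. Thus $\nabla\Psi(w^\star)=0$.

Denote increments by dots. The identity $\|\dot b-\dot z\|^2+\|\dot z\|^2=\frac12\|\dot b\|^2+2\|\dot z-\dot b/2\|^2$ gives

$$G[\dot w]=G_0[\dot u]+\sum_{i\le r}\dot y_i^2+P[\dot\alpha]+\varepsilon^{-2}\|\dot t-C\dot u\|^2+2\|\dot z-\dot b/2\|^2,$$

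where $P=\operatorname{diag}((\sqrt2-\varsigma_i)^2)+\Lambda^2\beta\beta^T$. Put

$$q=\big(\dot y_1,\dots,\dot y_r,\ P^{1/2}\dot\alpha,\ (\dot t-C\dot u)/\varepsilon,\ \sqrt2(\dot z-\dot b/2)\big)\in\mathbb R^{5r}.$$

Then $(\dot u,q)$ are linear coordinates on $\mathbb R^{3n}$. The increments $\dot y_1,\dots,\dot y_r,\dot\alpha,\dot t,\dot b,\dot z$ are bounded by a constant times $\|(\dot u,q)\|$, uniformly in $\varepsilon$ and $\Lambda$. Also $\varepsilon\dot x_i=\dot u_i+\varepsilon\dot y_i$ for $i\le r$. By (13) and (14), the forms $\varepsilon^2\|\dot w\|^2$, $G$ and $S$ have the matrices

$$(I\oplus0)+O(\varepsilon),\qquad G_0\oplus I,\qquad(S_0\oplus I)+O(\varepsilon)$$

in these coordinates, uniformly in $\Lambda$.

The model $(I\oplus0,\,G_0\oplus I,\,S_0\oplus I,\,(v_0,0))$ is a trap with ratio $\rho$. Indeed, its step is that of the original trap in the first block and $-q$ in the second. By Lemma 5.1 we can fix $\varepsilon$ so small that, for every $\Lambda$, the point $w^\star$ is nondegenerate of index $\iota$ and its model is a trap.

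It remains to check (10). Move from $w^\star$ by $s$ times the null vector $(\dot u,q)=(v_0,0)$. Then $\alpha,b,z$ stay fixed and $t=sCv_0$. The first $r$ pairs contribute nonnegative terms to $\Psi$, which vanish at $s=0$. By the choice of $\alpha_i^\star$,

$$\psi(\alpha_i^\star,t_i)-\psi(\alpha_i^\star,0)=\tfrac12t_i^2(1-\sqrt2\varsigma_i\chi),\qquad\chi=\frac2{1+\sqrt{1+s^2}}\in(0,1].$$

Hence $\Psi$ increases by at least

$$\tfrac12s^2\big((1-\chi)\|Cv_0\|^2+\chi S_0[v_0]\big).$$

Here $S_0[v_0]>0$ by (b), and then $Cv_0\ne0$ by (13). This proves (10), and Lemma 5.2 gives (i).

(ii) A small change of the data adds to $\Phi$ an affine map with small coefficients. By the implicit function theorem the stationary point persists, with the same index and a nonzero residual. Its Jacobian is singular and has rank at least $3n-1$. Its model, with a suitable sign of $v$, is therefore close to the original one and is a trap by Lemma 5.1.

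Inequality (10) persists with a smaller $\kappa$. For $|t|\le t_0$, with $t_0$ small and fixed, this follows from Taylor's formula. For $|t|\ge t_0$ it follows because the left-hand side changes by $o(1)(1+|t|)^2$. Lemma 5.2 applies again.

(iii) Choose $i$ with $\varsigma_i=1$. Set all entries of $x$ and $y$ to zero except $x_{r+i}$, which is taken so large that $\beta^T(\alpha-\alpha^\star)>0$. For large $\Lambda$ we have $b>0$, so this point solves (1).

Suppose that along a sequence $\Lambda\to\infty$ there are local minimizers with $\Psi>0$. The function $\Psi$ is strongly convex in $z$, and its minimizer in $z$ depends continuously on $(x,y)$. So $(x,y)$ locally minimizes

$$\bar\Psi=\tfrac12\sum_{i=1}^n\varphi(x_i,y_i)^2+\tfrac12\|\zeta\|^2,\qquad\zeta=\max\Big(-\Omega\binom{L_0}L,\,0\Big).$$

For $i\le r$, the last term depends on the $i$th pair only through $x_i-y_i$. Stationarity gives $\psi_x+\psi_y=0$ for this pair. Since $\varphi_x+\varphi_y\ge2-\sqrt2$ away from the origin, $\varphi(x_i,y_i)=0$. If $\zeta=0$, the same argument applies to all pairs and gives $\Psi=0$. Hence $\zeta\ne0$.

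Write $\Omega^T\zeta=(\mu_0,\mu)$. Since $\zeta\ge0$, we have $\mu_0\ge\|\zeta\|/\sqrt n>0$ and $\|\mu\|\le\sqrt n\mu_0$. Stationarity in $(\alpha_i,t_i)$ gives

$$\psi_\alpha=\Lambda\mu_0\beta_i,\qquad|\psi_t|\le\|\mu\|/\varepsilon.$$

Thus $\psi_t/\psi_\alpha\to0$, and $\psi_\alpha$ has sign $\varsigma_i$. If $\vartheta$ is the polar angle of $(\alpha_i,t_i)$, then $\nabla\psi=\varphi\cdot(\sqrt2-\cos\vartheta,-\sin\vartheta)$, and $\varphi$ has the sign of $\sqrt2\cos\vartheta-1$. It follows that $\cos\vartheta\to\varsigma_i$. As $\psi_{tt}$ is homogeneous of degree zero, (14) gives $\psi_{tt}(\alpha_i,t_i)\to1-\sqrt2\varsigma_i$.

Fix $\tilde u$ with $S_0[\tilde u]<0$. Move $u$ by $s\tilde u$, keeping the first $r$ pairs nonnegative and complementary. Move $t$ by $sC\tilde u$ and keep $\alpha$ fixed. Along this continuous curve $L_0$ is constant and $L$ changes by $(sE\tilde u,0)$. The gradient of $\frac12\|\max(\cdot,0)\|^2$ is $1$-Lipschitz, so

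$$\bar\Psi(s)+\bar\Psi(-s)-2\bar\Psi(0)\le s^2\Big(G_0[\tilde u]+\sum_i\psi_{tt}(\alpha_i,t_i)(C\tilde u)_i^2\Big)+o(s^2).$$

By (13), the bracket tends to $S_0[\tilde u]<0$ as $\Lambda\to\infty$. This contradicts local minimality. Hence (iii) holds for all large $\Lambda$. □

Call a pair $(\iota,\rho)$ *attainable* if some globally Lipschitz system has a nondegenerate spurious point $w^\star$ of index $\iota$ with the following property. For every neighbourhood $U$ of $w^\star$, the starting points of runs which stay in $U$ and converge steadily to $w^\star$ with ratio $\rho$ do not form a null set. Theorems 4.1, 4.2 and 5.1 together give the classification.

**Theorem 5.2.** *For $0<\nu\le1$, the pair $(\iota,\rho)$ is attainable if and only if*

$$\iota\text{ is odd},\qquad|\rho|^{1+\nu}\in\{c,c^2,c^3,\dots\},\qquad\rho>\eta-1.$$

*Every such pair is attained by a solvable XLCP. For $\nu=0$ no pair is attainable.*

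For the parameters $\nu=1$, $c=0.5$, $\eta=0.1$ used in [12], the attainable pairs are exactly $(\iota,\pm2^{-j/2})$ with $\iota$ odd and $j\ge1$.

## 6. Conclusion

Near a nondegenerate spurious point, the factor $\|H^{-1}\|$ in the radius acts as a rank one feedback which makes the determinant in (6) negative. As a result, steady convergence from a non-null set of starting points, along runs that stay near the point, is possible only at odd Morse index. Its ratio belongs to a discrete set determined by the parameters of the algorithm, and there are no further restrictions on the index and the ratio.

The theorems do not cover runs tangent to the singular set or runs without a limiting direction and ratio. In particular, we do not know whether an average linear rate exists for almost every run converging to a nondegenerate local minimizer with nonzero residual.
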